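# Solving Finite Entropy-Regularized POMDPs with Recurrent Networks of Width Polylogarithmic in the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing finite-time guarantees for recurrent actor-critic methods in partially observable Markov decision processes (POMDPs) assume that the network represents the value functions and that the learner covers the optimal trajectories. We remove both assumptions for the entropy-regularized objective in every finite discounted POMDP with a known bound on the number of states. No filter stability or observability is needed.

We prove that the regularized optimal value is analytic in the belief, on a complex domain independent of the dynamics. Consequently, for fixed model size, discount factor and temperature, a random block-recurrent network of width $\mathrm{polylog}(1/\varepsilon)$ contains an $\varepsilon$-optimal policy. A nested natural actor-critic method that trains only the readout finds one with $\tilde O(1/\varepsilon)$ samples and arithmetic operations, which is optimal up to logarithms. Its constant is exponential in the effective horizon. A second, convex method costs $\tilde O(1/\varepsilon^2)$ and, for fixed model size, is polynomial in the horizon and the inverse temperature. The degrees of these polynomials and logarithms grow with the model size. In contrast, finite-state controllers can require $\varepsilon^{-c}$ entries, where $c$ is unbounded over finite POMDPs.

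## 1 Introduction

An optimal policy for a POMDP depends on the whole history, and the number of histories grows exponentially with time. Recurrent neural networks (RNNs) are the usual practical response to this curse of history. Cayci & Eryilmaz (2025) gave a finite-time analysis of a natural actor-critic method built on independently recurrent neural networks (IndRNNs). Their work leaves open whether recurrence removes the curse in a POMDP about which nothing favorable is assumed.

Two observations guide our approach.

**Observation 1.** The existing analysis leaves the difficulty in its hypotheses. It assumes that the $Q$-functions lie in a kernel class, without identifying the POMDPs for which this holds. Its concentrability coefficient is at least $|\mathbb A|^T$ at sequence length $T$ if the comparator is deterministic, since the initial policy is uniform. Its width bound is also exponential in $T$ when the recurrence is expansive. Cayci and Eryilmaz suggest entropy regularization as a possible way to dispense with concentrability.

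**Observation 2.** An IndRNN is a sum of independent units, each with a fixed number of weights. Such a unit is complicated as a function of the history, but as a function of its weights it is analytic in a fixed number of variables. A few random units should therefore span all the others to exponential accuracy. If a unit is large enough to hold a Bayes filter, this span includes the filter of the unknown environment.

These observations lead to three questions. Below, $H=1/(1-\gamma)$ is the effective horizon, $\tau$ is the temperature, and $p$ is essentially the number of parameters of the POMDP.

**Q₁. How wide must a recurrent network be to represent a near-optimal policy?**

▷ For the regularized objective, $(pH\tau^{-1}\log(1/\varepsilon))^{O(p)}$ random blocks suffice, simultaneously for all POMDPs of a given size (Corollary 3.5). This rests on an analyticity theorem for regularized value functions (Theorem 3.3). For any fixed features, the power of the logarithm must grow with the model size (Proposition 6.1).

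**Q₂. Can a natural actor-critic method find this policy without realizability or concentrability assumptions?**

▷ Yes. For fixed model size, $\gamma$ and $\tau$, a model-free nested method uses $\tilde O(1/\varepsilon)$ samples and operations, and polylogarithmic memory (Theorem 4.1). The hidden constant is exponential in $H$.

**Q₃. Do long horizons force an exponential cost?**

▷ Not for fixed model size. With an exploration policy computed in advance, a convex temporal-difference (TD) loss yields an $\varepsilon$-optimal regularized policy at cost $(pH\tau^{-1}\log(1/\varepsilon))^{O(p)}\varepsilon^{-2}$ (Theorem 5.2).

Our setting differs from that of Cayci and Eryilmaz in three ways: the units are blocks rather than scalars, the recurrent weights stay frozen, and the objective is regularized. For their unregularized objective we obtain only the cost $(pH/\varepsilon)^{O(p)}$. All of our bounds concern rates, and their constants are far from practical.

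### 1.1 Previous work

Finite-window methods were analyzed by Kara & Yüksel (2023), Cayci et al. (2024) and, with neural critics, Huang et al. (2026). Their near-optimality rests on filter stability, and the number of windows is a power of $1/\varepsilon$ that worsens as the filter forgets more slowly. Under observability conditions, Liu et al. (2022) obtain polynomial sample complexity and Golowich et al. (2022) obtain quasipolynomial time. These two results depend much better on the model size than ours, but do not cover all POMDPs.

Advantages of recurrent memory in particular environments were proved by Eberhard et al. (2025) and Zhao et al. (2026). Frozen recurrence is the principle of reservoir computing (Jaeger, 2001). Hart et al. (2021) use it to approximate value functions, and Wang et al. (2026) find it empirically competitive in POMDPs.

Complex continuation of filters was used for uncontrolled hidden Markov models by Han & Marcus (2006) and Tadić & Doucet (2018). Our continuation also passes through the optimization over actions. Grill et al. (2019) exploit the smoothness of regularized Bellman operators to plan with $\tilde O(\varepsilon^{-4})$ simulator calls on arbitrary state spaces.

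We borrow several tools:

- norming sets (Jetter et al., 1999) and Fourier features (Rahimi & Recht, 2007);
- quadratic convergence of soft policy iteration (Cen et al., 2022);
- forward training (Ross & Bagnell, 2010) and nested rollouts (Cazenave, 2009);
- approximate linear programming (de Farias & Van Roy, 2003) and instrumental variables for TD learning (Bradtke & Barto, 1996).

Uehara et al. (2023) previously studied soft $Q$-learning under realizability and partial coverage.

### 1.2 Notation

We write $\langle b\rangle=\sum_s b_s$, also for complex $b$. Exponentials and logarithms of vectors and matrices are entrywise, and $\odot$ is the entrywise product. Shannon entropy is $\mathrm{Ent}$, and
$$\mathrm{smax}(x)=\tau\log\sum_a e^{x_a/\tau},\qquad \mathrm{soft}(x)_a=e^{(x_a-\mathrm{smax}(x))/\tau}.$$
The notation $O(\cdot)$ hides only absolute constants. Real arithmetic, elementary functions and uniform sampling have unit cost.

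## 2 Preliminaries on Entropy-Regularized POMDPs

A POMDP has at most $S$ hidden states, a finite observation set $\mathbb Y$ and a finite action set $\mathbb A$ with $|\mathbb A|\ge2$. Adding unreachable states, we take the number of states to be exactly $S$. The initial law is $\mu$, the kernels are $P(s'|s,a)$ and $\phi(y|s)$, and the reward is $r_t=r(S_t,A_t)\in[0,1]$.

An admissible policy maps the history $Z_t=(Y_0,A_0,\dots,Y_t)$ to a distribution $\pi_t(\cdot|Z_t)$. For $\gamma\in(0,1)$ and $\tau\in(0,1]$, let
$$\mathcal V^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^t\big(r_t+\tau\,\mathrm{Ent}\,\pi_t(\cdot|Z_t)\big),\qquad \mathrm{Gap}(\pi)=\sup_{\pi'}\mathcal V^{\pi'}-\mathcal V^\pi ,$$
where the supremum is over all admissible policies. The learner knows $S,\mathbb Y,\mathbb A,\gamma,\tau$. It runs independent episodes from $\mu$ and sees their observations and rewards.

Throughout, we use
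$$H=\frac1{1-\gamma},\quad G=H(1+\tau\log|\mathbb A|),\quad p=S^2|\mathbb A|+S|\mathbb Y|+2S+1,\quad X=\frac{pH}{\tau}.$$
All returns lie in $[0,G]$, and $G/\tau\le X$.

Given $\varepsilon\in(0,1/2)$, let $T$ be the least integer with $\gamma^TG\le\varepsilon$, so that $T\le1+H\log(G/\varepsilon)$. We truncate episodes after $T$ steps and let learned policies act uniformly afterwards. The truncated values satisfy $V_T^\pi=0$ and
$$Q_t^\pi(z,a)=\mathbb E[r_t+\gamma V^\pi_{t+1}(Z_{t+1})\mid Z_t=z,A_t=a],\qquad V_t^\pi=\Psi^\pi_t(\pi_t),$$
where $\Psi_t^\pi(\rho)=\rho\cdot Q_t^\pi+\tau\,\mathrm{Ent}\,\rho$.

The belief $b_t$, which is the law of $S_t$ given $Z_t$, does not depend on the policy. The optimal values are functions of $b_t$, with $V_t^\star=\mathrm{smax}(Q_t^\star)$ and $\pi_t^\star=\mathrm{soft}(Q_t^\star)$. Unrolling the recursion gives
$$V_t^{\pi'}(z)-V_t^\pi(z)=\mathbb E^{\pi'}\Big[\sum_{k\ge t}\gamma^{k-t}\big(\Psi_k^\pi(\pi'_k)-\Psi_k^\pi(\pi_k)\big)\,\Big|\,Z_t=z\Big],\tag{1}$$
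$$V_t^\star(z)-V_t^\pi(z)=\tau\,\mathbb E^\pi\Big[\sum_{k\ge t}\gamma^{k-t}\,\mathrm{KL}(\pi_k\|\pi_k^\star)\,\Big|\,Z_t=z\Big].\tag{2}$$
Both identities also hold for $T=\infty$. We will use the standard bounds
$$\mathrm{KL}(\mathrm{soft}\,x\,\|\,\mathrm{soft}\,x')\le\frac{\|x-x'\|_\infty^2}{2\tau^2},\qquad \|\log\mathrm{soft}\,x-\log\mathrm{soft}\,x'\|_\infty\le\frac{2\|x-x'\|_\infty}{\tau}.\tag{3}$$

Call a POMDP *$L$-positive* if all entries of $\mu,P,\phi$ are at least $e^{-L}$. For $L\ge p$, its *smoothing* replaces each of these distributions $\rho$, on $n$ outcomes, by $(1-ne^{-L})\rho+e^{-L}\mathbf 1$. The smoothing is $L$-positive.

**Lemma 2.1 (Reduction to positive models).** Suppose a learner uses at most $K'$ episodes and has expected truncated gap at most $x$ in the smoothing. In the original POMDP its output satisfies
$$\mathbb E\,\mathrm{Gap}\le x+\varepsilon+2pTG(K'+2)e^{-L}.$$

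*Proof.* An episode involves $2T$ draws by the environment, each changed by at most $pe^{-L}$ in total variation. Hence every truncated value changes by at most $2pTGe^{-L}$, and the law of the output changes by at most $2pTK'e^{-L}$. Truncation costs at most $\varepsilon$. ∎

## 3 Block-Recurrent Neural Network Architecture

A block has weights $\xi=(w,(W_a)_{a\in\mathbb A},(U_y)_{y\in\mathbb Y},v,v_0)\in\mathbb R^p$, where $w,U_y,v\in\mathbb R^S$, $W_a\in\mathbb R^{S\times S}$ and $v_0\in\mathbb R$. It runs an input-dependent linear recurrence, normalizes the state, and emits one number:
$$g_0=e^{U_{Y_0}}\odot e^w,\qquad g_t=e^{U_{Y_t}}\odot\big(e^{W_{A_{t-1}}}g_{t-1}\big),\qquad h_t=\frac{g_t}{\langle g_t\rangle},$$
$$f(Z_t;\xi)=\cos(v\cdot\log h_t+v_0).$$
As in an IndRNN, different blocks do not interact. The network outputs $\mathbf f(z)=(f(z;\xi_i))_{i\le m}$. We train one linear readout of $\mathbf f$ for each time and action.

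**Definition 3.1 (Random initialization).** Given $L\ge p$ and $\sigma\in(0,1]$, set
$$\Lambda=4L/\sigma,\qquad J=\lceil800\,STL\Lambda^2\rceil,\qquad m=J^{3p}.$$
Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $[-\Lambda,\Lambda]^p$.

### 3.1 Reference Function Class

**Definition 3.2.** Let $\mathcal C_\sigma=\{b\in\mathbb C^S:|\mathrm{Im}\,b_s|<\sigma\,\mathrm{Re}\,b_s\text{ for all }s\}$. The class $\mathcal F(\sigma)$ consists of the real functions $q$ on positive beliefs for which $b\mapsto q(b/\langle b\rangle)$ extends holomorphically to $\mathcal C_\sigma$ with modulus at most $2G$.

Let $\pi^0$ be the uniform policy and define
$$Q^n=Q^{\pi^n},\qquad \pi^{n+1}=\mathrm{soft}(Q^n).$$
This is soft policy iteration, which is exact entropy-regularized natural policy gradient at its full step size (Cen et al., 2022). By induction, each $Q^n_t$ is a function of the belief and the action.

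**Theorem 3.3 (Analyticity of regularized values).** In every POMDP with positive probabilities, for all $T$, $t<T$, $a$ and $n\ge0$:

1. $V_t^\star$ and $Q_t^\star(\cdot,a)$ belong to $\mathcal F(\sigma_\star)$, where $\sigma_\star=\tau/(12GH)$.
2. $Q_t^n(\cdot,a)$ belongs to $\mathcal F(\sigma_n)$, where $\sigma_n=(\tau/(128GH))^{n+1}$.

The first claim also holds without positivity and for $T=\infty$.

The domain depends neither on the kernels nor on $T$. Without regularization the first claim fails, since finite-horizon optimal values are piecewise linear and generally have kinks.

### 3.2 Approximation by Random Blocks

**Theorem 3.4 (Uniform realizability).** Let $B=4G(6L/\sigma)^S$ and $\varepsilon_{\rm app}=2Be^{-L}$. With probability at least $1-e^{-L}$ over the initialization, the following holds simultaneously for all $L$-positive POMDPs and all $q\in\mathcal F(\sigma)$. There is $c\in\mathbb R^m$ with $\|c\|_1\le B$ and
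$$\max_{t<T}\max_{z_t}\big|c\cdot\mathbf f(z_t)-q(b_t(z_t))\big|\le\varepsilon_{\rm app}.$$

The width is polynomial in $L$, whereas the error is exponentially small in $L$. This accuracy comes from signed combinations of blocks. No single block needs to be that close to the true filter.

**Corollary 3.5.**

1. With probability at least $1-\varepsilon$, one random network of width $(X\log(1/\varepsilon))^{O(p)}$ contains, for every POMDP of the given size, a policy $\mathrm{soft}((c_{t,a}\cdot\mathbf f)_a)$ with gap $O(\varepsilon)$.
2. If the model is known, its optimal regularized value can be computed to accuracy $O(\varepsilon)$ in $(X\log(1/\varepsilon))^{O(S)}$ operations.

The proofs for this section are in Appendix A.

## 4 Nested Recurrent Natural Actor-Critic

### 4.1 The Algorithm

A critic is accurate on the histories that it has sampled, but the next policy visits different histories. Concentrability assumptions pay for this shift. We avoid it by learning the previous iterate again, on exactly the histories where it is needed.

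**Algorithm 1.** $\mathrm{Improve}(n,s,\varpi)$ takes a policy $\varpi$ for times before $s$ and returns rules $\hat\pi_s,\dots,\hat\pi_{T-1}$.

1. If $n=0$, return uniform rules.
2. Otherwise, for $t=s,\dots,T-1$:
   - **Roll-in.** Let $\varpi'$ follow $\varpi$, then $\hat\pi_s,\dots,\hat\pi_{t-1}$, and then act uniformly at time $t$.
   - **Previous iterate.** Compute $\pi'=\mathrm{Improve}(n-1,t+1,\varpi')$.
   - **Critic.** Run $\lceil\gamma^tK\rceil$ fresh episodes under $(\varpi',\pi')$. Regress the return
   $$r_t+\sum_{t<k<T}\gamma^{k-t}\big(r_k+\tau\,\mathrm{Ent}\,\pi'_k(\cdot|Z_k)\big)$$
   on $(\mathbf f(Z_t)\mathbf 1\{A_t=a\})_a$ by least squares. Clip the fitted function to $[0,G]$ and call it $\hat Q_t$.
   - **Actor.** Set $\hat\pi_t=\mathrm{soft}(\hat Q_t)$.

The output is $\hat\pi=\mathrm{Improve}(N,0,\varnothing)$.

### 4.2 Theoretical Analysis

For sufficiently large absolute constants $C_1,C_2$, choose
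$$N=\lceil H\log(GH/\tau)\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil+1,\qquad \sigma=\sigma_{N-1},$$
$$L=\lceil C_1(pN\log X+\log(1/\varepsilon))\rceil,\qquad K=\lceil X^{C_2N}m^2/\varepsilon\rceil .$$

**Theorem 4.1 (Near-optimal rate in every finite POMDP).** In every POMDP of Section 2, Algorithm 1 achieves $\mathbb E\,\mathrm{Gap}(\hat\pi)=O(\varepsilon)$. Its width and memory are at most $D$, and it uses at most $D/\varepsilon$ environment steps and operations, where
$$D=e^{O(pH\log^2X)}\,\big(\log_2(1/\varepsilon)\big)^{O(p\log X)}.$$

The proof is in Appendix B.

**Remark 4.2 (Why nesting is affordable).** Each level multiplies the error by a factor independent of $\varepsilon$. The schedule $\gamma^tK$ ensures the same for the number of episodes. Because the exact iteration converges quadratically, $N$ grows only like $\log\log(1/\varepsilon)$, and both products are polylogarithmic.

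## 5 Convex Recurrent Temporal Difference Learning

Algorithm 1 explores only by randomizing its actions, and its bound is exponential in $H$. We now remove this dependence.

### 5.1 The Algorithm

**Lemma 5.1 (Universal exploration).** There is a mixture of policies $\nu$, independent of the environment and computable in $(XLT)^{O(p)}$ operations, with the following property. In every $L$-positive POMDP, the likelihood ratio of $(Z_{T-1},A_{T-1})$ under $\pi^\star$ with respect to $\nu$ is at most a known constant $\kappa=(XLT)^{O(p)}$.

The mixture draws a model from a coarse grid and acts near-optimally for that model. The grid spacing depends on $\varepsilon$ only through $T$.

We use two readouts, $V_t^c(z)=c_t\cdot\mathbf f(z)$ and $Q_t^c(z,a)=c_{t,a}\cdot\mathbf f(z)$, with $V_T^c=0$. Their temporal difference is
$$\delta_t^c=r_t+\gamma V_{t+1}^c(Z_{t+1})-Q_t^c(Z_t,A_t).$$

**Algorithm 2.**

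1. Collect $K$ episodes under $\nu$. Write $\hat{\mathbb E}$ for their average and $\|\cdot\|_K$ for the empirical $L^2$ norm.
2. Let $\Pi_t$ be the orthogonal projection in $\mathbb R^K$ onto the span of the sample vectors of the *instruments*
$$\mathbf 1\{A_t=a\}\,\mathbf f_i(Z_t),\qquad \mathbf 1\{A_t=a\}\,\mathbf f_i(Z_t)\,\mathbf f_j(Z_t,a,y),$$
over all $a,y,i,j$. The last factor is obtained by feeding $(a,y)$ to block $j$.
3. Find a minimizer $\hat c$, to accuracy $K^{-1/2}$ over $\|c\|_\infty\le B$, of the convex loss
$$\mathcal L(c)=\hat{\mathbb E}\,V_0^c(Z_0)+\kappa\sum_{t<T}\Big(\hat{\mathbb E}\big(\mathrm{smax}\,Q_t^c(Z_t,\cdot)-V_t^c(Z_t)\big)_++\|\Pi_t\delta_t^c\|_K\Big).$$
4. Return $\hat\pi_t=\mathrm{soft}(Q_t^{\hat c})$.

### 5.2 Theoretical Analysis

For sufficiently large absolute constants $C_1,C_2$, choose
$$\sigma=\sigma_\star,\qquad L=\lceil C_1p\log(X/\varepsilon)\rceil,\qquad K=\lceil(mB\kappa TX)^{C_2}\varepsilon^{-2}\rceil.$$

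**Theorem 5.2 (Polynomial dependence on the horizon).** In every POMDP of Section 2, Algorithm 2 achieves $\mathbb E\,\mathrm{Gap}(\hat\pi)=O(\varepsilon)$. Its width is at most $D'$, and it uses at most $D'/\varepsilon^2$ environment steps and operations, where
$$D'=\Big(\frac{pH}{\tau}\log\frac1\varepsilon\Big)^{O(p)}.$$

The proofs are in Appendix C.

**Remark 5.3 (The unregularized objective).** With $\tau=\varepsilon/(pH)$, the entropy changes each value by at most $\varepsilon$. Theorem 5.2 then solves the unregularized problem at cost $(pH/\varepsilon)^{O(p)}$. A bound of that form is also available by enumerating models. The gain from analyticity is that, at fixed $\tau$, the exponent of $1/\varepsilon$ does not depend on the model.

## 6 Lower Bounds

**Proposition 6.1.** Fix $\gamma$, $\tau$ and an integer $d\ge2$. There is $c>0$ such that the following hold for all sufficiently small $\varepsilon$.

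1. There is a POMDP with $d^2$ states, $d$ observations and $d$ actions, independent of $\varepsilon$, in which every policy with gap at most $\varepsilon$ uses at least $c\,\varepsilon^{-\log d/\log(9/\gamma)}$ distinct action distributions at some time.
2. Let $\mathbf f$ be any fixed map from histories to $\mathbb R^m$. Suppose every POMDP with $2d$ states, $d$ observations and two actions admits a policy $\mathrm{soft}((c_{t,a}\cdot\mathbf f)_a)$ with gap at most $\varepsilon$. Then $m\ge c\,(\log(1/\varepsilon))^{d-1}$.
3. A learner with expected gap at most $\varepsilon$ in all two-state, two-action POMDPs needs at least $c/\varepsilon$ environment steps.

The proof is in Appendix D. The first claim bounds the table size of every finite-state controller with deterministic memory updates, including sliding windows. Its exponent is unbounded in $d$. For large fixed $d$ and small $\varepsilon$, merely writing down such a table costs more than running Algorithm 1.

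## 7 Conclusion

At fixed positive temperature, every finite discounted POMDP can be solved by a random recurrent network of width polylogarithmic in the accuracy, with training cost nearly linear in $1/\varepsilon$. For fixed model size, the cost can instead be made polynomial in the horizon and nearly quadratic in $1/\varepsilon$. We do not know whether one algorithm achieves both. It also remains open whether training the recurrent weights improves the dependence on the model size, which for frozen features is limited by Proposition 6.1.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.3

Let $r_a=r(\cdot,a)$ and $M_{a,y}(s',s)=\phi(y|s')P(s'|s,a)$. These positive matrices map $\mathcal C_\sigma$ into itself, and $\sum_y\langle M_{a,y}b\rangle=\langle b\rangle$. Extend the values to positive vectors by homogeneity of degree one. Then
$$Q_t(b,a)=r_a\cdot b+\gamma\sum_yV_{t+1}(M_{a,y}b).\tag{4}$$

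Write $b=u+iu'\in\mathcal C_\sigma$. It suffices to continue the homogeneous values with modulus at most $2G\langle u\rangle$, and then divide by $\langle b\rangle$. By scaling we may assume $\langle u\rangle=1$, so that
$$1\le|\langle b\rangle|\le\sum_s|b_s|\le\sqrt{1+\sigma^2}.$$

For a probability vector $\pi$ and complex $x$ with $\|x\|_\infty\le1/4$, we have
$$\Big|\sum_a\pi_ae^{x_a}-1\Big|<\frac13,\qquad\Big|\log\sum_a\pi_ae^{x_a}-\pi\cdot x\Big|\le2\|x\|_\infty^2.\tag{5}$$
Indeed, the Taylor remainders of the exponential and of the logarithm each contribute at most $\|x\|_\infty^2$.

**Optimal values.** Let $\sigma=\sigma_\star$. We show by backward induction that $V_t^\star$ is holomorphic on $\mathcal C_\sigma$, and that for each positive $u$ there is $\alpha_t(u)\in[0,G]^S$ with
$$V_t^\star(u)=\alpha_t(u)\cdot u,\qquad|V_t^\star(b)-\alpha_t(u)\cdot b|\le G\sigma\langle u\rangle\quad\text{whenever }\mathrm{Re}\,b=u.\tag{6}$$
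At $t=T$ take $\alpha_T=0$.

Assume (6) at time $t+1$, and put
$$\beta_a=r_a+\gamma\sum_yM_{a,y}^\top\,\alpha_{t+1}(M_{a,y}u)\in[0,1+\gamma G]^S.$$
By (4), $Q_t^\star(b,a)=\beta_a\cdot b+E_a$ with $|E_a|\le\gamma G\sigma$, and $Q_t^\star(u,a)=\beta_a\cdot u$. Therefore
$$d_a:=\frac{Q_t^\star(b,a)}{\langle b\rangle}-Q_t^\star(u,a)=\frac{i\,(\beta_a-(\beta_a\cdot u)\mathbf 1)\cdot u'+E_a}{\langle b\rangle}$$
satisfies $|d_a|\le2G\sigma\le\tau/4$.

Define $V_t^\star(b)=\langle b\rangle\,\mathrm{smax}(Q_t^\star(b,\cdot)/\langle b\rangle)$. By (5), the argument of the logarithm has positive real part, so this function is holomorphic.

Let $\pi=\mathrm{soft}(Q_t^\star(u,\cdot))$ and $\alpha_t(u)=\tau\,\mathrm{Ent}(\pi)\mathbf 1+\sum_a\pi_a\beta_a$. Its entries lie in $[0,G]$, and $V_t^\star(u)=\alpha_t(u)\cdot u$. Applying (5) with $x=d/\tau$ gives
$$V_t^\star(b)=\alpha_t(u)\cdot b+\sum_a\pi_aE_a+\langle b\rangle R,\qquad|R|\le8G^2\sigma^2/\tau.$$
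The error is at most $\gamma G\sigma+12G^2\sigma^2/\tau=G\sigma$, which closes the induction. It follows that $|V_t^\star(b)|$ and $|Q_t^\star(b,a)|$ are at most $G\sqrt{1+\sigma^2}+G\sigma\le2G$.

For a general POMDP or for $T=\infty$, the real values are pointwise limits of those of positive finite-horizon models. The continuations are uniformly bounded, so Montel's theorem gives a continuation of the limit.

**Iterates.** Set $Q^{-1}=0$ and $\sigma_{-1}=1$, and induct on $n$. Let $q(b)=Q_t^{n-1}(b,\cdot)/\langle b\rangle$ and take $b\in\mathcal C_{\sigma_n}$.

The point $u+\zeta u'$ lies in $\mathcal C_{\sigma_{n-1}}$ whenever $|\zeta|<\sigma_{n-1}/(2\sigma_n)$. The Schwarz lemma at $\zeta=i$ gives
$$\|q(b)-q(u)\|_\infty\le8G\sigma_n/\sigma_{n-1}=\tau/(16H).$$
By (5), $\log\pi_t^n(a|b)$ is holomorphic and lies within $3/(16H)$ of $\log\pi_t^n(a|u)$. In particular, $|\pi_t^n(a|b)|\le(1+\frac1{4H})\pi_t^n(a|u)$.

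Continue $Q_t^n$ by (4), and continue $V_t^n$ by
$$V_t^n(b)=\sum_a\pi_t^n(a|b)\big(Q_t^n(b,a)-\tau\langle b\rangle\log\pi_t^n(a|b)\big).$$
Suppose $V_{t+1}^n$ obeys the required bound. Then $|Q_t^n(b,a)|\le\sqrt2+2\gamma G\le2G$. The reward and logarithm terms, averaged under $\pi^n_t(\cdot|u)$, have modulus at most $\sqrt{1+\sigma_n^2}\,(G/H+3/16)\le3G/(2H)$. Hence
$$|V_t^n(b)|\le\Big(1+\frac1{4H}\Big)\Big(\frac{3G}{2H}+2\gamma G\Big)=2G\Big(1-\frac1{16H^2}\Big).$$
Backward induction on $t$ completes the proof. ∎

### A.2 Proof of Theorem 3.4

**Step 1: a block is analytic in its weights.** Let $\rho=1/(40ST\Lambda^2)$, and put $\xi=\Lambda\cos\omega$ coordinatewise, with $\|\mathrm{Im}\,\omega\|_\infty\le\rho$. Then $|\mathrm{Re}\,\xi_j|\le2\Lambda$ and $|\mathrm{Im}\,\xi_j|\le2\Lambda\rho$.

For $t<T$, each coordinate of $g_t$ is a sum of exponentials of sums of at most $2T$ weights. Each term has argument at most $\vartheta=4T\Lambda\rho<1/2$ in absolute value. Thus $g_t(s)$ and $\langle g_t\rangle$ have arguments at most $\vartheta$, and their moduli are within a factor $\cos\vartheta$ of their values at $\mathrm{Re}\,\xi$. At $\mathrm{Re}\,\xi$, any two coordinates of $g_t$ have ratio at most $e^{8\Lambda}$.

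It follows that $\log h_t(s)$ is holomorphic, with
$$|\mathrm{Im}\log h_t(s)|\le2\vartheta,\qquad|\mathrm{Re}\log h_t(s)|\le8\Lambda+\log S+1\le10\Lambda.$$
The argument of the cosine has imaginary part at most
$$S(4\Lambda\vartheta+20\Lambda^2\rho)+2\Lambda\rho\le38\,ST\Lambda^2\rho\le1$$
in absolute value. So $\omega\mapsto f(z;\Lambda\cos\omega)$ is holomorphic and bounded by $2$ on this strip.

**Step 2: the random weights form a net.** Write $\xi_i=\Lambda\cos\omega_i$ with $\omega_i\in[0,\pi]^p$, and divide this cube into $J^p$ equal cells. Since $1-\cos(\pi/J)\ge2/J^2$, each cell has probability at least $J^{-2p}$. All cells are occupied except with probability $J^pe^{-J^p}\le e^{-L}$. We work on this event. The cells have side $\pi/J\le\rho/(6L)$.

**Step 3: the sampled blocks span every block.** Let $\lambda$ be a signed measure of total variation at most one on the finite set of histories with $t<T$. Put
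$$F(\omega)=\sum_z\lambda(z)f(z;\Lambda\cos\omega),\qquad F_{\max}=\max_{\omega\in\mathbb R^p}|F(\omega)|.$$

Suppose $F_{\max}\ge2e^{-L}$. For real $\omega$ and a real direction $\omega'$ with $\|\omega'\|_\infty\le1$, the three-lines theorem gives
$$|F(\omega+\zeta\omega')|\le F_{\max}(2/F_{\max})^{1/L}\le eF_{\max}\qquad\text{for }|\mathrm{Im}\,\zeta|\le\rho/L.$$
By Cauchy's estimate, $F$ is $(eLF_{\max}/\rho)$-Lipschitz on $\mathbb R^p$ in the maximum norm. It therefore varies by at most $F_{\max}/2$ on a cell containing a maximizer. Whether or not $F_{\max}\ge2e^{-L}$, we conclude that
$$F_{\max}\le2\max_i|F(\omega_i)|+2e^{-L}.$$

By the minimax theorem, every $\xi=\Lambda\cos\omega$ in $[-\Lambda,\Lambda]^p$ satisfies
$$\min_{\|c\|_1\le2}\|f(\cdot\,;\xi)-c\cdot\mathbf f\|_\infty=\max_\lambda\Big(F(\omega)-2\max_i|F(\omega_i)|\Big)\le2e^{-L}.\tag{7}$$

**Step 4: the target is a mixture of blocks.** Let $\theta=(\log\mu,\log P,\log\phi)$, whose entries lie in $[-L,0]$. A block with $(w,W,U)=\theta$ has $h_t=b_t$, and $\log b_t\in[-2L,0]^S$.

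Use $q$ also for its extension to $\mathcal C_\sigma$. Since $\tan(\sigma/2)<\sigma$, the function $x\mapsto q(e^x)$ is holomorphic and bounded by $2G$ for $\|\mathrm{Im}\,x\|_\infty\le\sigma/2$. Introduce the entire window
$$\chi(x)=\prod_{s=1}^S\frac1{\sqrt{2\pi}}\int_{-4L}^{4L}e^{-(x_s-x')^2/2}\,dx'.$$
It has integral $(8L)^S$ and satisfies $0\le1-\chi\le2Se^{-2L^2}\le e^{-L}$ on $[-2L,0]^S$. On the strip, $|\chi(x)|\le e^{S/8}\chi(\mathrm{Re}\,x)$.

Define $\psi(v)=(2\pi)^{-S}\int\chi(x)q(e^x)e^{-iv\cdot x}\,dx$. Shifting each contour to $\mathrm{Im}\,x_s=-\frac\sigma2\,\mathrm{sign}(v_s)$ gives
$$|\psi(v)|\le2G(3L/2)^Se^{-\sigma\|v\|_1/2}.$$
Hence $\int|\psi|\le B/2$, and the integral outside $[-\Lambda,\Lambda]^S$ is at most $(B/2)Se^{-2L}\le(B/2)e^{-L}$.

Since $\chi(x)q(e^x)$ is real for real $x$, Fourier inversion yields
$$\Big|q(b_t)-\int_{[-\Lambda,\Lambda]^S}|\psi(v)|\,f\big(z_t;\theta,v,\arg\psi(v)\big)\,dv\Big|\le(2G+B/2)e^{-L}\le Be^{-L}.$$
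The functions approximable as in (7) form a closed convex set containing zero. The integral is therefore within $Be^{-L}$ of some $c\cdot\mathbf f$ with $\|c\|_1\le B$. ∎

### A.3 Proof of Corollary 3.5

Take $\sigma=\sigma_\star$ and $L=\lceil Cp\log(X/\varepsilon)\rceil$ for a large absolute constant $C$, and pass to the smoothing.

For the first claim, apply Theorem 3.4 to each $Q_t^\star(\cdot,a)$. By (2) and (3), the truncated gap is at most $H\varepsilon_{\rm app}^2/(2\tau)\le\varepsilon$. Lemma 2.1 with $K'=0$ gives the result.

For the second claim, regard $V_t^\star$ as a function of the log-belief on $[-2L,0]^S$. This box contains the logarithm of every updated belief. By Theorem 3.3 and Cauchy's estimate, the tensor Chebyshev coefficient of index $k$ has modulus at most $2^{S+1}G(1+\sigma/(2L))^{-\|k\|_1}$. Degree $n$ in each variable therefore gives approximation error at most
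$$E_n=G\,(O(L/\sigma))^Se^{-\sigma n/(4L)}.$$

Perform backward induction, interpolating each Bellman backup at the Chebyshev nodes. A backup is nonexpansive, and interpolation has operator norm at most $n^S$ for $n\ge2$. The final error is at most $2Tn^{ST}E_n$, which is below $\varepsilon$ for some $n=(XLT)^{O(1)}$. The total cost is $n^{O(S)}$. ∎

## B Proof of Theorem 4.1

We work in the smoothing and on the event of Theorem 3.4. By Theorem 3.3, every $Q_t^n(\cdot,a)$ with $n<N$ is uniformly within $\varepsilon_{\rm app}$ of a readout.

We use Theorem 11.3 of Györfi et al. (2002) in the following form. Suppose responses lie in $[0,G]$ and have regression function $q$. Let $\hat q$ be a least-squares fit from $k$ i.i.d. samples over a linear space $\mathcal H$, clipped to $[0,G]$. Then, in $L^2$ of the design distribution,
$$\mathbb E\|\hat q-q\|^2\le O\Big(\frac{G^2\dim\mathcal H\,(1+\log k)}{k}\Big)+8\inf_{q'\in\mathcal H}\|q'-q\|^2.\tag{8}$$

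**Convergence of the exact iterates.** Let $\Delta_n=\max_{t,z}(V_t^\star-V_t^{\pi^n})(z)\le G$. Backward induction gives $V_t^{\pi^{n+1}}\ge\mathrm{smax}(Q_t^n)\ge V_t^{\pi^n}$, and hence $\Delta_{n+1}\le\gamma\Delta_n$. By (2) and (3), also $\Delta_{n+1}\le H\Delta_n^2/(2\tau)$.

Thus $x_n=H\Delta_n/(2\tau)$ is at most $1/2$ after $\lceil H\log(GH/\tau)\rceil$ steps, and $x_{n+1}\le x_n^2$. Our choice of $N$ gives $x_{N-1}\le\varepsilon$, so
$$H\Delta_{N-1}^2/\tau\le4\varepsilon^2.\tag{9}$$

**Tracking the exact iterates.** We claim that, for every $s$ and $\varpi$, a call at level $n\le N$ satisfies
$$\mathbb E\,\|\hat Q_t(Z_t,\cdot)-Q_t^{n-1}(Z_t,\cdot)\|_\infty^2\le e_n\gamma^{-t},\qquad s\le t<T.\tag{10}$$
The expectation is over the call and a fresh episode under $(\varpi,\hat\pi)$. The constants are $e_0=0$ and
$$e_n=CX^5\Big(e_{n-1}+\varepsilon_{\rm app}^2+\frac{m(1+\log K)}K\Big)$$
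for an absolute $C$. At level zero the claim holds with $\hat Q=Q^{-1}=0$.

Consider step $t$ at level $n\ge1$, with inner policy $\pi'=\mathrm{soft}(\hat Q')$. For $x\in[0,G]^{\mathbb A}$, the derivative of $\Psi_k^{\pi^{n-1}}(\mathrm{soft}\,x)$ in a direction $x'$ equals
$$\tau^{-1}\,\mathrm{Cov}_{\mathrm{soft}\,x}\big(x',\,Q_k^{n-1}-x\big).$$
Its absolute value is at most $G\|x'\|_\infty/\tau$. Since $\pi^{n-1}=\mathrm{soft}(Q^{n-2})$, identity (1) gives
$$|Q_t^{\pi'}-Q_t^{n-1}|(z,a)\le\frac G\tau\,\mathbb E^{\pi'}\Big[\sum_{k>t}\gamma^{k-t}\|(\hat Q'_k-Q_k^{n-2})(Z_k,\cdot)\|_\infty\,\Big|\,z,a\Big].$$

Now draw $(z,a)$ under $\varpi'$. The histories on the right then have exactly the law appearing in the induction hypothesis for the inner call. By Jensen's and Minkowski's inequalities, the root mean square $\beta$ of the left side satisfies
$$\beta\le\frac G\tau\sum_{j\ge1}\gamma^j\sqrt{e_{n-1}\gamma^{-t-j}}\le2X^2\sqrt{e_{n-1}\gamma^{-t}}.$$

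Conditionally on $\varpi'$ and $\pi'$, the critic's samples are i.i.d. with regression function $Q_t^{\pi'}$. Applying (8) and then averaging gives
$$\mathbb E\,(\hat Q_t-Q_t^{n-1})^2(Z_t,A_t)\le O\Big(\frac{G^2m|\mathbb A|(1+\log K)}{\gamma^tK}\Big)+32\,\varepsilon_{\rm app}^2+34\,\beta^2.$$
Because $A_t$ is uniform, taking the maximum over actions costs a factor $|\mathbb A|$. The law of $Z_t$ is the same under $\varpi'$ as under $(\varpi,\hat\pi)$. This proves (10).

**The gap.** By (2), (3), (9) and (10), the expected truncated gap is at most
$$\frac{Te_N+H\Delta_{N-1}^2}{\tau}\le X^{O(N)}\Big(\varepsilon_{\rm app}^2+\frac{m(1+\log K)}K\Big)+4\varepsilon^2.\tag{11}$$
Here we used $\log(1/\varepsilon)\le2^N$, which implies $T\le X^{O(N)}$.

**The cost.** By minimality of $T$, we have $\gamma^t>\varepsilon/G$ for $t<T$. Thus $\gamma^tK\ge1$, and rounding at most doubles each sample size.

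Regressions at recursion depth $j$ are indexed by sequences $t_1<\dots<t_j$. Summing over their increments gives $\sum\gamma^{t_j}\le H^j$. The number of episodes is therefore at most $2NH^NK$, and this also bounds the number of regressions. Each episode and each solution of the normal equations costs $(mpT)^{O(1)}$ operations. Accumulating the normal equations online requires memory $(mpTN)^{O(1)}$.

**Choice of constants.** First choose $C_2$ so that the statistical term in (11) is at most $\varepsilon$. This does not depend on $C_1$, because $1+\log K\le C_2\,mX^{O(N)}$.

Next, $L\le C_1X^{O(N)}$ and $1/\sigma\le X^{O(N)}$. Hence $m$, $B$ and $\varepsilon K$ are at most $(C_1X^N)^{O(p)}$, whereas $e^{-L}\le(\varepsilon X^{-pN})^{C_1}$. For large $C_1$, the approximation term in (11), the contribution $Ge^{-L}$ of a failed initialization, and the last term of Lemma 2.1 are each at most $\varepsilon$.

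The theorem follows with $D=X^{O(pN)}$, which has the stated form. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $\eta=\tau/(20GT^2)$. A *grid model* has rewards in $\eta\mathbb Z\cap[0,1]$, and each of its probability vectors is proportional to a vector with entries in $\{e^{-k\eta}:0\le k\le\lceil L/\eta\rceil\}$. There are $M\le(L/\eta+2)^{2p}$ grid models.

For each grid model, perform backward induction on an $\ell_1$-net of beliefs of mesh $\eta$, using nearest neighbors. The optimal value is a supremum of linear forms with coefficients in $[0,G]$, so it is $G$-Lipschitz. One-step lookahead on the resulting tables therefore gives that model's $Q_t^\star$ to accuracy $GT\eta$.

The policy associated with a grid model runs its filter and applies $\mathrm{soft}$ to these estimates. Let $\nu$ choose one of the $M$ policies uniformly at the start of an episode. The total cost is $(XLT)^{O(p)}$.

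Now take an $L$-positive POMDP. Round its log-probabilities and rewards down to the grid, and renormalize. Each probability changes by a factor in $[e^{-\eta},e^\eta]$. Under any continuation policy, the conditional probability of a complete path given $(z_t,a_t)$ then changes by a factor in $[e^{-4T\eta},e^{4T\eta}]$.

Taking suprema over continuations, the two optimal $Q$-functions differ at every history by at most
$$G(e^{4T\eta}-1)+H\eta\le9GT\eta.$$
The rounded model's estimates are thus within $10GT\eta=\tau/(2T)$ of the true $Q^\star$. By (3), each of its action probabilities is at least $e^{-1/T}$ times that of $\pi^\star$. Multiplying over time proves the lemma with $\kappa=eM$. ∎

### C.2 Proof of Theorem 5.2

We again work in the smoothing and on the event of Theorem 3.4. Let $\mathcal V_T^\star=\mathbb EV_0^\star(Z_0)$, and put
$$\Gamma=mB\kappa TX,\qquad\iota=\varepsilon_{\rm app}+\sqrt{(\log K)/K}.$$
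We write $\mathrm{poly}$ for $\Gamma^{O(1)}$.

**Estimating the Bellman residual.** The conditional mean of $\delta_t^c$ is
$$\bar\delta_t^c(z,a)=r_a\cdot b_t+\gamma\sum_y\langle M_{a,y}b_t\rangle\,V_{t+1}^c(z,a,y)-Q_t^c(z,a),$$
which does not depend on the policy. The functions $r_a\cdot b$ and $\langle M_{a,y}b\rangle$ of the belief belong to $\mathcal F(\sigma)$. By Theorem 3.4, $\bar\delta_t^c$ is uniformly within $\mathrm{poly}\cdot\varepsilon_{\rm app}$ of the span of the instruments. Hence
$$\|\bar\delta_t^c-\Pi_t\bar\delta_t^c\|_K\le\mathrm{poly}\cdot\varepsilon_{\rm app}.$$

The noise $\delta_t^c-\bar\delta_t^c$ is a combination, with coefficients bounded by $B$, of the conditionally centered versions of $r_t$ and of the $m$ variables $\mathbf f_j(Z_{t+1})$. Condition on the $K$ pairs $(Z_t,A_t)$, which fixes $\Pi_t$. Each of these $m+1$ sample vectors then has independent centered coordinates of variance at most one. Its projection has expected squared empirical norm at most $\mathrm{rank}(\Pi_t)/K$. Consequently,
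$$\mathbb E\sup_c\|\Pi_t\delta_t^c-\bar\delta_t^c\|_K\le\mathrm{poly}\cdot\iota.$$

Let $\mathcal L'$ be the loss with $\|\bar\delta_t^c\|_K$ in place of $\|\Pi_t\delta_t^c\|_K$. Then
$$\mathbb E\sup_c|\mathcal L(c)-\mathcal L'(c)|\le\mathrm{poly}\cdot\iota.\tag{12}$$

**Upper bound on the minimum.** Let $c^\star$ approximate $V^\star$ and $Q^\star$ as in Theorems 3.3 and 3.4. By the Bellman equations, both $|\bar\delta_t^{c^\star}|$ and $\mathrm{smax}\,Q_t^{c^\star}-V_t^{c^\star}$ are at most $2\varepsilon_{\rm app}$. Thus
$$\mathbb E\,\mathcal L'(c^\star)\le\mathcal V_T^\star+\mathrm{poly}\cdot\varepsilon_{\rm app}.\tag{13}$$

**Lower bound on the loss.** Let $\mathsf w\in[0,\kappa]$ be the likelihood ratio of Lemma 5.1. For one episode, define
$$\ell_c=V_0^c(Z_0)+\mathsf w\sum_{t<T}\gamma^t\Big(\mathrm{smax}\,Q_t^c(Z_t,\cdot)-V_t^c(Z_t)+\bar\delta_t^c(Z_t,A_t)\Big).$$
Then $\mathcal L'(c)\ge\hat{\mathbb E}\,\ell_c$. With $\pi^c=\mathrm{soft}(Q^c)$, we have the identity
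$$\mathrm{smax}\,Q_t^c-V_t^c+\delta_t^c=r_t-\tau\log\pi_t^c(A_t|Z_t)+\gamma V_{t+1}^c-V_t^c.$$
Changing measure to $\pi^\star$ and telescoping gives
$$\mathbb E^\nu\ell_c=\mathcal V_T^\star+\mathcal D(\pi^\star\|\pi^c),\qquad\text{where }\ \mathcal D(\pi\|\pi')=\tau\sum_{t<T}\gamma^t\,\mathbb E^\pi\,\mathrm{KL}(\pi_t\|\pi'_t).\tag{14}$$

The range of $\ell_c$, its Lipschitz constant in $c$, and the dimension of $c$ are all at most $\mathrm{poly}$. Hoeffding's inequality on a $1/K$-net of the parameter box gives
$$\mathbb E\sup_c|\hat{\mathbb E}\,\ell_c-\mathbb E^\nu\ell_c|\le\mathrm{poly}\cdot\iota.$$
Combining this with (12), (13), (14) and the near-optimality of $\hat c$, we obtain
$$\mathbb E\,\mathcal D(\pi^\star\|\hat\pi)\le\mathrm{poly}\cdot\iota.\tag{15}$$

**Reversing the divergence.** By (2), the truncated gap equals $\mathcal D(\hat\pi\|\pi^\star)$. Let $\mathbb P_t^\pi$ be the law of $(Z_t,A_t)$. The chain rule and summation by parts give
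$$\mathcal D(\pi\|\pi')=\tau\sum_{t<T}\lambda_t\,\mathrm{KL}(\mathbb P_t^\pi\|\mathbb P_t^{\pi'}),$$
where $\lambda_t=\gamma^t-\gamma^{t+1}$ for $t<T-1$ and $\lambda_{T-1}=\gamma^{T-1}$.

Every action has probability at least $e^{-G/\tau}/|\mathbb A|$ under $\pi^\star$. Hence $x=d\mathbb P_t^{\hat\pi}/d\mathbb P_t^{\pi^\star}$ lies in $(0,e^R]$ with $R=2TX$. On this interval,
$$x\log x-x+1\le(1+R)(x-1-\log x).$$
To see this, note that both sides vanish at $1$ and compare derivatives. For $x\ge1$ we have $\log x\le(1+\log x)(1-1/x)$, and for $x\le1$ we have $-\log x\le1/x-1$.

Integrating against $\mathbb P_t^{\pi^\star}$ gives $\mathcal D(\hat\pi\|\pi^\star)\le(1+R)\,\mathcal D(\pi^\star\|\hat\pi)$. By (15), the expected truncated gap is at most $\mathrm{poly}\cdot\iota$.

**Constants and cost.** Since $\Gamma\ge\log(1/\varepsilon)$, a large $C_2$ makes the statistical part of this bound at most $\varepsilon$. Next, $\Gamma\le(C_1X\log(1/\varepsilon))^{O(p)}$ and $e^{-L}\le(\varepsilon/X)^{C_1p}$. A large $C_1$ therefore makes the approximation error, the contribution of a failed initialization, and the last term of Lemma 2.1 each at most $\varepsilon$.

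Orthonormal bases for the projections, and each value or subgradient of $\mathcal L$, cost $K\cdot\mathrm{poly}$ operations. On a cube in $\mathbb R^n$, the ellipsoid method minimizes a convex function bounded by $A$ to accuracy $\eta$ with $O(n^2\log(nA/\eta))$ evaluations (Bubeck, 2015, Theorem 2.4). Including Lemma 5.1, the total cost is $(X\log(1/\varepsilon))^{O(p)}\varepsilon^{-2}$. ∎

## D Proof of Proposition 6.1

In all three constructions the actions do not affect the dynamics. Thus $\pi_t^\star$ is $\mathrm{soft}$ applied to the expected immediate rewards. Constants may depend on $\gamma,\tau,d$.

**Claim 1.** Let the $Y_t$ be i.i.d. uniform on $\{1,\dots,d\}$. A hidden register starts at $Y_0$, and at each later time it is overwritten by $Y_t$ with probability $2/3$. The state consists of the register and $Y_t$. The reward is one if the action equals the register, and zero otherwise.

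The posterior of the register obeys $\beta_t=\frac13\beta_{t-1}+\frac23\mathbf e_{Y_t}$, where $\mathbf e_y$ is a unit vector. Suppose two observation sequences last differ at time $k\le t$, with symbols $y\ne y'$. Their posteriors at time $t$ differ by at least $3^{-t-1}$ in coordinate $y$, and by at least as much with the opposite sign in coordinate $y'$. Optimal action probabilities are bounded below, so the $d^{t+1}$ optimal distributions are $c_13^{-t}$-separated in $\ell_1$.

Suppose $\pi_t$ takes at most $d^{t+1}/2$ values. Then, with probability at least $1/2$, it is at distance at least $c_13^{-t}/2$ from $\pi_t^\star$. By (2) and Pinsker's inequality, the gap is at least $c_2(\gamma/9)^t$. Taking the largest $t$ for which this exceeds $\varepsilon$ proves the claim.

**Claim 2.** Use the same observations. A hidden bit starts at one. At each time $t\ge1$ it is retained with probability $\theta_{Y_t}$ and is otherwise set to zero, where $\theta_d=1$. Action 1 earns the bit and action 0 earns nothing. If $n_y$ counts the occurrences of $y$ at times $1,\dots,t$, then
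$$\tau\log\frac{\pi_t^\star(1|z)}{\pi_t^\star(0|z)}=\prod_{y<d}\theta_y^{n_y}.$$

Let $p_0>0$ be a lower bound on all optimal action probabilities, and let $\pi$ have gap at most $\varepsilon$. Consider a history of length $j$ along which all earlier action probabilities of $\pi$ are at least $p_0/2$. This history has probability at least $(p_0/(2d))^{j+1}$, so (2) and Pinsker's inequality give
$$2\tau\gamma^j\,(p_0/(2d))^{j+1}\,|\pi_j(1|z)-\pi_j^\star(1|z)|^2\le\varepsilon.$$
By induction on $j$, the premise holds at all histories of length at most $c_3\log(1/\varepsilon)$. For $1\le t\le c_3\log(1/\varepsilon)$, the scaled log-odds of $\pi_t$ are therefore uniformly within $C^t\sqrt\varepsilon$ of the optimal ones.

Set $t=(d-1)k$. Index rows by $\theta\in\{0,1/k,\dots,1\}^{d-1}$. Index columns by histories with counts $n\in\{0,\dots,k\}^{d-1}$, padded with the symbol $d$ and with all actions equal to 0. The optimal scaled log-odds form the matrix $\mathsf V^{\otimes(d-1)}$, where $\mathsf V=((i/k)^j)_{i,j=0}^k$. Those of the assumed policies form a matrix of rank at most $m$.

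The entries of $\mathsf V^{-1}$ are the coefficients of the Lagrange polynomials. Their absolute values sum to at most
$$\sum_{i=0}^k\frac{(2k)^k}{i!\,(k-i)!}=\frac{(4k)^k}{k!}\le(4e)^k.$$
An entrywise perturbation of size $C^t\sqrt\varepsilon$ thus leaves $\mathsf V^{\otimes(d-1)}$ invertible whenever $(8eC)^t\sqrt\varepsilon<1$. Hence $m\ge(k+1)^{d-1}$ for $k=\lfloor c_4\log(1/\varepsilon)\rfloor$.

**Claim 3.** This is the usual two-point argument. Take a constant observation, i.i.d. hidden bits of mean $1/2\pm\eta$, and reward one for guessing the bit. The two optimal initial action distributions differ by at least $c_5\eta$. By (2), every policy has gap at least $c_6\eta^2$ in one of the two models.

Each step contributes $O(\eta^2)$ to the KL divergence between the two laws of the data. With fewer than $c_7/\eta^2$ steps, their total variation distance is at most $1/2$, so the expected gap is at least $c_6\eta^2/4$ in one model. Taking $\eta$ to be a sufficiently large multiple of $\sqrt\varepsilon$ completes the proof. ∎
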